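# Weak Contractive Unitaries and Speed Limits for Classical Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contractive unitary of Wu *et al.* reduces the sample complexity of Pauli strings that fill a block of $k$ qubits to $\sim1.8^k$. It applies a maximally entangling gate to every pair of qubits, which takes time $\pi/4$ at unit pair coupling. We ask how far this time can be reduced. The $m$-th root of the contractive unitary retains the base $1.8$ for every $m=o(k)$, so any time $t\gg1/k$ suffices. If the last random layer is omitted, the same evolution reaches the base $1.5$, which is optimal for single-copy measurements. We prove matching lower bounds for arbitrary time-dependent two-body Hamiltonians with bounded pair couplings and no ancillas. At $t=T/k$ with fixed $T\ge1$, the optimal bases are $1.8+\Theta(T^{-2})$ and $1.5+\Theta(T^{-2})$. For $T\le1/12$, no such Hamiltonian improves on $3^k$ by more than a factor of six. Unlike the original unitary, the weak one can also keep its base under single-qubit dephasing at any fixed rate.

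---

Classical shadows predict many observables from one set of randomized measurements [1]. For a Pauli string of size $k$, single-qubit measurements need about $3^k$ samples. Random Clifford circuits on the support, including shallow ones, bring this to about $2^k$ [1,2].

Wu *et al.* [3] reached $2\times1.8^k$ by placing a deterministic *contractive unitary* between two layers of random single-qubit gates. Nie *et al.* [4] proved that $(4/3+o(1))\,1.8^k$ is the optimum over Clifford unitaries in this architecture. They extended their exact optimum to all unitaries for $k\le7$ and conjectured it for all $k$. Without the second random layer, Ippoliti's GHZ-basis measurements reach $2\times1.5^k$ [5].

These constructions are built from maximally entangling gates, and their optimality statements count only samples. Here we determine how much *interaction time* the bases $1.8$ and $1.5$ require.

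We consider strings $O\in\mathcal F=\{X,Y,Z\}^{\otimes k}$ on a known block of $k\ge2$ qubits, with no ancillas. Each shot applies independent random single-qubit Cliffords and then a global unitary $U_{\rm g}$. The **random readout** of Ref. [3] applies a second random layer before measuring every qubit. The **fixed readout** measures every qubit in the $X$ basis. The global unitary is generated in time $t$ by a piecewise continuous Hamiltonian

$$
H(s)=\sum_{i<j}\sum_{a,b}J^{ab}_{ij}(s)\,\sigma_i^a\sigma_j^b+\sum_i\vec h_i(s)\cdot\vec\sigma_i,
\qquad \|J_{ij}(s)\|\le1. \tag{1}
$$

Here $\|J_{ij}\|$ is the spectral norm of a real $3\times3$ matrix. Every pair interaction of operator norm at most one is allowed. The fields are unrestricted, so the choice of the $X$ basis loses no generality. We write $T=kt$.

For any $U_{\rm g}$ and any input state, the shadow estimator is unbiased and has second moment $1/w$ [6]. We call $1/w$ the shadow norm. The Pauli weight $w$ is

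$$
w=3^{-k}\,\mathbb E_\phi\sum_{P\in\mathcal F}\langle\phi|U_{\rm g}PU_{\rm g}^\dagger|\phi\rangle^2
=3^{-k}\sum_{P\in\mathcal F}\|\Lambda(U_{\rm g}PU_{\rm g}^\dagger)\|_2^2. \tag{2}
$$

The product state $\phi$ is a uniformly random vector of the readout basis. Schatten norms are normalized, $\|A\|_r^r=2^{-k}\mathrm{Tr}|A|^r$. The map $\Lambda$ multiplies each single-site Pauli $Q$ by $\sqrt{p_Q}$, where $(p_I,p_X,p_Y,p_Z)$ is $(1,\frac13,\frac13,\frac13)$ for the random readout and $(1,1,0,0)$ for the fixed one. We set $p=p_Z$ and $b=3/(2-p)$, so that $b=1.8$ and $b=1.5$, respectively.

Hamiltonian evolution has been used for shadows before [7], and a model of many-body localization gives the base $2.25$ at long times [8]. For collective interactions, operator growth at infinite temperature needs $t\gtrsim k^{-1/2}$ [9]. With $\Theta(k)$ clean ancillas, two-body Hamiltonians can approximate a circuit layer in time $k^{-1/2+\delta}$, and higher-body ones can approximate fan-out in time $k^{-1+\delta}$ [10]. Our main result is that the relevant time for shadows is $1/k$, and that a constant Ising Hamiltonian attains it without ancillas.

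**Weak Contractive Unitary.** Consider one-axis twisting [11],

$$
U_\theta=\exp\Big(i\theta\sum_{i<j}Z_iZ_j\Big),
$$

which takes time $t=\theta$. The contractive unitary is $U_{\pi/4}$. We use its $m$-th root.

**Theorem 1.** *For either readout, any integer $1\le m\le k$ and $\theta=\pi/(4m)$,*

$$
1/w(U_\theta)\le3\sqrt k\;b^k\,e^{kI(m/k)}\le3\sqrt k\;b^k\,e^{4m^2/k}. \tag{3}
$$

*Here $I(\mu)=\sup_\lambda[\lambda\mu-\ln(1-2q+2q\cosh\lambda)]$, with $q=1/5$ for the random readout and $q=1/4$ for the fixed readout.*

The mechanism is the exchange of $Z$ and $I$ used in Refs. [3,8]. The last sum in Eq. (2) can be taken over any orthonormal basis of the span of $\mathcal F$. Choose strings of $Z$ and $\sigma^\pm=(X\pm iY)/\sqrt2$. Let the *charge* $n$ of a string be its number of $\sigma^+$ factors minus its number of $\sigma^-$ factors. Conjugation by $U_\theta$ leaves these factors unchanged and sends every

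$$
Z\ \longmapsto\ \cos(2n\theta)\,Z+i\sin(2n\theta)\,I. \tag{4}
$$

Writing $[x^n]$ for the coefficient of $x^n$, we obtain the exact weight

$$
w(U_\theta)=3^{-k}\sum_{n=-k}^k[x^n]\Big(\tfrac{1-p}2(x+x^{-1})+p+(1-p)\sin^2 2n\theta\Big)^k. \tag{5}
$$

At $\theta=\pi/4$, every odd charge erases all $Z$ factors, which recovers the formula of Ref. [3]. At $\theta=\pi/(4m)$, the charges $\pm m$ still erase them all. These two terms give Eq. (3), as shown in the Supplementary Material.

Three choices of $m$ illustrate the result.

- For $m=\lceil\sqrt k\rceil$, the time is $O(k^{-1/2})$ and the shadow norm is $O(\sqrt k\,b^k)$.
- For any $m=o(k)$, the shadow norm is at most $(b+o(1))^k$.
- For $m=\lceil k/4\rceil$, the time is at most $\pi/k$. The shadow norm is already $O(1.95^k)$ with random readout and $O(1.60^k)$ with fixed readout.

By Eq. (4), the evolution removes on average at most $\frac k3\cdot4\theta^2\cdot\frac{2k}3<T^2$ sites from a string. At fixed $T$, a typical string is therefore hardly contracted. The whole exponential gain comes from strings of atypically large charge.

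**Speed Limits.** More elaborate control cannot improve the order of this trade-off at $t\sim1/k$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that every $U_{\rm g}$ generated by Eq. (1) in time $T/k$ obeys the following bounds.*

*(a) If $T\le1/12$, then $1/w\ge3^k/6$ for either readout.*

*(b) If $T\ge1$, the fixed readout has*

$$
1/w\ge\tfrac18\,1.5^k\,e^{ck/T^2}.
$$

*(c) If $T\ge1$, the random readout has*

$$
1/w\ge1.8^k\exp\!\big(ck/T^2-CTk^{3/4}\ln k\big).
$$

*If $U_{\rm g}$ commutes with all qubit permutations, the term $CTk^{3/4}\ln k$ can be replaced by $C\ln k$.*

Randomizing $U_{\rm g}$ independently of the local layers averages $w$, so the bounds also hold for mixtures.

Let $\mathcal C(t)$ be the infimum of the shadow norm at time $t$. Taking $m=\lceil\pi/(4t)\rceil$ in Theorem 1 and adjusting the constants gives

$$
\frac c{kt^2}-C\ln k\ \le\ \ln\frac{\mathcal C(t)}{b^k}\ \le\ \frac5{kt^2}+C\ln k. \tag{6}
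$$

For the fixed readout, Eq. (6) holds at every $t\ge1/k$. For the random readout, it holds when $1\le kt\le k^{1/13}$ and $k$ is large. It also holds at every $t\ge1/k$ if the infimum is restricted to permutation-invariant unitaries.

The proof rests on two properties of the evolution operator itself. First, once the fields are removed, its Pauli expansion has an exponential size tail on the scale $T^2$, independently of $k$. Second, it is a linear combination of product unitaries whose coefficients have absolute sum $\xi\le\exp(CTk^{3/4}\ln k)$.

The second property alone bounds the random-readout weight by $\xi^2\,1.8^{-k}$. A complex interpolation that uses both properties supplies the factor $e^{ck/T^2}$. For permutation-invariant unitaries we show $\xi^2\le(k+1)^3$ with no restriction on time. This establishes the exponential base in the conjecture of Ref. [4] for all such unitaries, and for all evolutions with $t=o(k^{-3/4}/\ln k)$.

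**Extension to Dephasing and Unknown Locations.** Suppose that each qubit dephases during $U_\theta$, so that $X$ and $Y$ decay as $e^{-\gamma s}$ with a known rate $\gamma$. This noise is unital and commutes with the evolution. The estimator built from the noisy channel is again unbiased, with second moment $1/w_\gamma$. The weight $w_\gamma$ is Eq. (5) with $x+x^{-1}$ multiplied by $e^{-2\gamma t}$. Hence $w_\gamma\ge e^{-2\gamma kt}w$.

For any fixed $\gamma$, the choice $m=\lceil k^{2/3}\rceil$ now gives

$$
1/w_\gamma\le b^k\,e^{O(k^{1/3})}.
$$

In contrast, $U_{\pi/4}$ with random readout has base $9/(3+2e^{-\pi\gamma/2})$, which exceeds $2$ for $\gamma\ge0.19$.

The extensions in Ref. [3] also carry over to the random readout. If a string has $d$ identity factors and $m\le k-d$, the charges $\pm m$ turn these factors into $Z$. Equation (3) then holds with $k$ replaced by $k-d$ and an extra factor $3^d$. For a contiguous string at an unknown position on a ring whose length is a multiple of $k$, the sliding trick costs at most a further factor $k$.

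**Summary and Outlook.** Table I collects the results. The interaction time of the contractive unitary can be shortened by any factor $o(k)$ without changing its base. After shortening by a factor of order $k$, no Hamiltonian of the form (1) attains that base.

| Interaction time | Random readout | Fixed readout |
|---|---|---|
| $t\le1/(12k)$ | $\Theta(3^k)$ | $\Theta(3^k)$ |
| $t=T/k$, fixed $T\ge1$ | $(1.8+\Theta(T^{-2}))^k$ | $(1.5+\Theta(T^{-2}))^k$ |
| $1/k\ll t\ll k^{-3/4}/\ln k$ | $(1.8+o(1))^k$ | $(1.5+o(1))^k$ |
| $t=k^{-1/2}$ | at most $O(\sqrt k\,1.8^k)$ | $\Omega(1.5^k)$ and $O(\sqrt k\,1.5^k)$ |

*Table I. The optimal shadow norm for strings in $\mathcal F$ over all Hamiltonians of the form (1), as $k\to\infty$.*

We have not optimized the constants, nor located the value of $T$ at which the optimal base first falls below $3$. Our lower bounds do not cover ancillas. The conjecture of Ref. [4] for arbitrary unitaries at long times is not settled here.

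---

# Supplementary Material

We write $|P|$ for the size of a Pauli string. The linear map $D_x$ is defined by $D_xP=x^{|P|}P$. For $x\in[0,1]$ it is a mixture of conjugations by Pauli strings. We set $J_{ji}=J_{ij}^{\mathsf T}$.

## I. Shadow Norm of the Weak Contractive Unitary

Take a string with $\sigma^\pm$ factors on a set $E$ and charge $n$. Its nonzero matrix elements connect configurations of total magnetization $M-n$ and $M+n$, where $M=\sum_{j\notin E}Z_j$. Conjugation by $U_\theta$ multiplies them by

$$
e^{i\theta[(M+n)^2-(M-n)^2]/2}=e^{2in\theta M}.
$$

This proves Eq. (4). A factor $\sigma^\pm$ contributes $(p_X+p_Y)/2=(1-p)/2$ to Eq. (2). An evolved $Z$ contributes $p\cos^2 2n\theta+\sin^2 2n\theta$. This proves Eq. (5).

All terms of Eq. (5) are nonnegative. Keeping $n=\pm m$ gives

$$
w\ge2b^{-k}\Pr[W=m],
$$

where $W$ is a sum of $k$ independent steps taking the values $1,0,-1$ with probabilities $q,1-2q,q$, and $q=(1-p)/(4-2p)$.

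If $m=k$, then $\Pr[W=m]=e^{-kI(1)}$. Otherwise, tilt the step distribution by $e^{\lambda\cdot\text{step}}$ so that $W$ has mean $m$. Then

$$
\Pr[W=m]=e^{-kI(m/k)}\Pr\nolimits_\lambda[W=m].
$$

Since $q\le1/4$, the polynomial $qe^\lambda x^2+(1-2q)x+qe^{-\lambda}$ has negative real roots. Under the tilt, $W+k$ is therefore a sum of $2k$ independent Bernoulli variables, with variance at most $k/2$.

If such a sum has an integer mean, that mean is a most probable value [12]. Chebyshev's inequality puts probability at least $3/4$ on at most $2\sqrt{2k}+1\le4\sqrt k$ integers. Thus $\Pr_\lambda[W=m]\ge1/(6\sqrt k)$, which proves the first inequality of Eq. (3).

The rate $I(\mu)$ is the least relative entropy, with respect to $(q,1-2q,q)$, of a step distribution with mean $\mu$. Mix the original distribution with a point mass at $+1$ of weight $\mu$. The mixture has $\chi^2$ divergence $\mu^2(1/q-1)$, so $I(\mu)\le4\mu^2$. This completes the proof of Theorem 1. ∎

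For $q=1/5$, the distribution $(0.35,0.55,0.10)$ gives $I(1/4)<0.079$. For $q=1/4$, we have $I(1/4)=\frac54\ln\frac54+\frac34\ln\frac34<0.064$. These yield the bases $1.95$ and $1.60$ quoted above.

## II. Size Distribution of the Evolution Operator

We first remove the fields. In the interaction picture, $U_{\rm g}=UL$, where $L$ is a product unitary and $U$ is generated by Eq. (1) with $\vec h=0$. The constraint on $J_{ij}$ is preserved, because local rotations multiply it by orthogonal matrices. Conjugation by $L$ acts unitarily on the span of $\mathcal F$, so $w(U_{\rm g})=w(U)$. We work with $U$ from now on.

**Lemma 1.** *Let $T\ge1$ and $\beta=1/(1500T^2)$. The expansion $U=\sum_Pu_PP$ satisfies*

$$
\sum_P(1+\beta)^{2|P|}|u_P|^2\le2. \tag{S1}
$$

*Proof.* For a set $S$ of $n\ge1$ sites, let $Q_S$ project onto strings that are nontrivial at every site of $S$. Then

$$
\sum_P\binom{|P|}n|u_P|^2=\sum_{|S|=n}\|Q_SU\|_2^2.
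$$

The operator $Q_SU$ is the average of $\prod_{i\in S}(1-\mathrm{Ad}_{\tau_i})U$ over independent uniform $\tau_i\in\{I,X,Y,Z\}$. Fix the $\tau_i$. For $\lambda\in[0,1]^S$, let $U_\lambda$ be generated by the Hermitian operator

$$
H_\lambda(s)=\prod_{i\in S}\big[\lambda_i+(1-\lambda_i)\mathrm{Ad}_{\tau_i}\big]H(s).
$$

At each corner of the cube, $U_\lambda$ is the corresponding conjugate of $U$. Hence

$$
\prod_{i\in S}(1-\mathrm{Ad}_{\tau_i})U=\int_{[0,1]^S}\Big(\prod_{i\in S}\partial_i\Big)U_\lambda\,d\lambda.
$$

Third derivatives of $H_\lambda$ vanish. Duhamel's formula therefore writes the integrand as a sum over partitions of $S$ into singletons and pairs. Each block inserts the corresponding derivative of $-iH_\lambda$ between unitary propagators, at a time integrated over $[0,t]$.

The couplings of $H_\lambda$ are $M_iJ_{ij}M_j$, where $M_i$ is diagonal with entries $1$ or $2\lambda_i-1$. A pair insertion has a coupling matrix of spectral norm at most $4$, and so has operator norm at most $12$.

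A singleton insertion is a sum of at most two terms $2\sigma_i^a\sum_{j\ne i}\vec v_j\cdot\vec\sigma_j$ with $|\vec v_j|\le1$. Under the normalized trace, the summands $\vec v_j\cdot\vec\sigma_j$ are independent variables with values $\pm|\vec v_j|$. Khintchine's inequality gives $\|\partial_iH_\lambda\|_{2n}\le4\sqrt{2nk}$.

There are at most $\binom n{2l}n^l$ partitions with $l$ pairs, and each has at most $n$ insertions. Hölder's inequality yields

$$
\|Q_SU\|_2\le\sum_l\binom n{2l}(12nt)^l\big(4t\sqrt{2nk}\big)^{n-2l}
\le\big(4t\sqrt{2nk}+\sqrt{12nt}\big)^n
\le\Big(\frac nk\Big)^{n/2}(10T)^n.
$$

Using $\binom kn\le(ek/n)^n$, we get $\sum_P\binom{|P|}n|u_P|^2\le(100eT^2)^n$. Finally, $(1+\beta)^2\le1+1/(600T^2)$. The left side of Eq. (S1) is thus at most $\sum_{n\ge0}(e/6)^n<2$. ∎

## III. Lower Bounds from Two Copies

Let $\psi=U^\dagger\phi$. On two copies of $\psi$, let $n_i$ project the two copies of site $i$ onto the singlet $|\mathsf s\rangle$, and put $N=\sum_in_i$. We have $\sum_a\sigma_i^a\otimes\sigma_i^a=1-4n_i$. Moreover, $(-1)^N$ is the global swap, which fixes $\psi\otimes\psi$. This gives the standard state-inversion identity (see Ref. [13])

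$$
\sum_{P\in\mathcal F}\langle\psi|P|\psi\rangle^2
=\langle3^N\rangle
=\sum_S2^{|S|}\Big\langle\prod_{i\in S}n_i\Big\rangle
=\sum_S\mathrm{Tr}(\rho_S\tilde\rho_S). \tag{S2}
$$

Here $\rho_S$ is the reduced state of $\psi$, and $\tilde\rho_S=Y^{\otimes|S|}\rho_S^{\mathsf T}Y^{\otimes|S|}$ is its spin flip.

### A. Short times: Theorem 2(a)

We count excitations with a Grönwall argument, as is done for mean-field bosons [14]. The unitary $U^\dagger$ is also generated by a Hamiltonian of the form (1) without fields, which we denote by $H$ in this subsection. The two-copy state $\Psi(s)$ starts from $\phi\otimes\phi$, where $N=0$.

Let $\Sigma^a$ and $\Delta^a$ be half the sum and half the difference of $\sigma^a$ on the two copies. The two-copy Hamiltonian is

$$
2\sum_{i<j}\sum_{a,b}J_{ij}^{ab}\big(\Sigma_i^a\Sigma_j^b+\Delta_i^a\Delta_j^b\big).
$$

The operators $\Sigma^a$ conserve $N$. In terms of the orthonormal triplets $|a\rangle=(\sigma^a\otimes I)|\mathsf s\rangle$, we have $\Delta^a=|a\rangle\langle\mathsf s|+|\mathsf s\rangle\langle a|$. The part that changes $N$ is therefore $B+B^\dagger$, where

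$$
B=\sum_{i\ne j}B_{ij},\qquad
B_{ij}=\sum_{a,b}J_{ij}^{ab}\,|\mathsf{ss}\rangle\langle ab|_{ij},\qquad
\|B_{ij}\|^2\le3.
$$

Let $\chi_n$ be the component of a vector $\chi$ with $N=n$. For each set of $n+2$ singlet positions, at most $(n+2)^2$ ordered pairs contribute to $B\chi_n$. Cauchy–Schwarz gives

$$
\|B\chi_n\|^2\le(n+2)^2\sum_{i\ne j}\|B_{ij}\chi_n\|^2\le3k^2(n+2)^2\|\chi_n\|^2.
$$

It follows that

$$
|\langle\chi|B|\chi\rangle|\le\sqrt3\,k\sum_n(n+2)\|\chi_n\|\|\chi_{n+2}\|\le\sqrt3\,k\,\langle\chi|N+1|\chi\rangle.
$$

Take $\chi=e^{\alpha N/2}\Psi(s)$. At fixed $\alpha>0$,

$$
\partial_s\langle e^{\alpha N}\rangle\le4\sinh\alpha\,|\langle\chi|B|\chi\rangle|
\le4\sqrt3\,k\sinh\alpha\,\langle(N+1)e^{\alpha N}\rangle.
$$

Thus $\langle e^{\alpha(s)(N+1)}\rangle$ does not increase if $\dot\alpha=-4\sqrt3\,k\sinh\alpha$. Choose the solution

$$
\tanh\frac{\alpha(s)}2=\tfrac12e^{4\sqrt3\,k(t-s)},
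$$

for which $e^{\alpha(t)}=3$. If $T\le1/12$, then $\tanh(\alpha(0)/2)<0.891$ and $e^{\alpha(0)}<18$. Hence $\langle3^N\rangle<6$ at time $t$ for every product state $\phi$. Equations (2) and (S2) prove part (a). ∎

### B. Fixed readout: Theorem 2(b)

Let $\phi=|z\rangle$ be a vector of the readout basis. On a set $S$, let $\Pi$ project onto the basis vectors that differ from $z$ in fewer than $|S|/2$ places. Put $\eta=1-\mathrm{Tr}(\Pi\rho_S)$.

The spin flip reverses every bit, so $\Pi\tilde\Pi=0$ and $\mathrm{Tr}(\Pi\tilde\rho_S)\le\eta$. In the unnormalized Frobenius norm,

$$
\sqrt{\mathrm{Tr}(\rho_S\tilde\rho_S)}=\|\rho_S^{1/2}\tilde\rho_S^{1/2}\|_F
\le\|\rho_S^{1/2}(1-\Pi)\|_F+\|\Pi\tilde\rho_S^{1/2}\|_F\le2\sqrt\eta.
$$

For each flip pattern $y$, the average $\mathbb E_z|\langle z\oplus y|U^\dagger|z\rangle|^2$ is the sum of $|u_P|^2$ over the strings with that flip pattern. Lemma 1 therefore gives

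$$
\mathbb E_z\eta\le\sum_{|P|\ge|S|/2}|u_P|^2\le2(1+\beta)^{-|S|}.
$$

Summing over $S$ in Eq. (S2), we find

$$
3^kw\le8\Big(1+\frac1{1+\beta}\Big)^k\le8\cdot2^ke^{-\beta k/3}.
$$

This proves part (b). ∎

## IV. Lower Bound for the Random Readout

Define

$$
\xi(A)=\inf\Big\{\sum_\nu|c_\nu|:\ A=\sum_\nu c_\nu V_\nu,\ \ V_\nu\in SU(2)^{\otimes k}\Big\}.
$$

This is an analogue of the stabilizer extent and the product extent [15]. It is a submultiplicative norm, bounded by the sum $\|A\|_{\ell_1}$ of the absolute Pauli coefficients. It is invariant under adjoints and under multiplication by product unitaries. It does not increase under $D_x$ for $x\in[0,1]$. In particular, $\xi(U)=\xi(U_{\rm g})\ge1$.

### A. Expansion in product unitaries

**Lemma 2.** *If $T\ge1$, then $\ln\xi(U)=O(Tk^{3/4}\ln k)$. Every permutation-invariant unitary has $\xi\le(k+1)^{3/2}$.*

*Proof.* We start with an Ising unitary $V=\exp(-i\sum_{i<j}K_{ij}Z_iZ_j)$. Here $K$ is real symmetric, with zero diagonal and $|K_{ij}|\le\delta/k$. For any $\kappa>0$, the eigenvalue of $V$ at $z\in\{\pm1\}^k$ is

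$$
e^{\kappa k/2}\,e^{-z^{\mathsf T}(\kappa+iK)z/2}.
$$

Write the Gaussian as $\int g(\varphi)e^{i\varphi\cdot z}d\varphi$ over $\mathbb R^k$. Diagonalizing $K$, with eigenvalues $\lambda_r$, gives $\int|g|=\prod_r(1+\lambda_r^2/\kappa^2)^{1/4}$. Each $e^{i\varphi\cdot Z}$ is a product unitary, and $\sum_r\lambda_r^2\le\delta^2$. With $\kappa=(\delta^2/k)^{1/3}$ we obtain

$$
\ln\xi(V)\le\frac{\kappa k}2+\frac{\delta^2}{4\kappa^2}\le(k\delta)^{2/3}. \tag{S3}
$$

Next, label the qubits $0,\dots,k-1$. Group the terms $J_{ij}^{ab}\sigma_i^a\sigma_j^b$ with $i<j$ according to $a$, $b$ and the most significant binary position $\ell$ at which $i$ and $j$ differ. This gives

$$
H=\sum_{\nu=1}^MH_\nu,\qquad M=9\lceil\log_2k\rceil.
$$

Within a group, bit $\ell$ of a qubit's label determines its Pauli axis. Each $H_\nu$ is therefore an Ising Hamiltonian in a time-independent product basis. Its interaction graph has degree at most $d_\nu=2^\ell$, and $\sum_\nu d_\nu\le18k$.

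Consider a time slice of length $\delta/k$ with $\delta\le1/72$, and measure $s$ from its start. Put

$$
A_\nu(s)=\int_0^sH_\nu,\qquad V_\nu=e^{-iA_\nu},\qquad V_{\ge\nu}=V_\nu\cdots V_M.
$$

The exact propagator on the slice is $V_{\ge1}R$, where $R(0)=I$ and

$$
i\dot R=GR,\qquad
G=\sum_\nu\big(V_{\ge1}^\dagger H_\nu V_{\ge1}-V_{\ge\nu}^\dagger H_\nu V_{\ge\nu}\big).
$$

On operators of size at most $r$, a commutator with $A_\nu$ raises the size by at most one. It multiplies the $\ell_1$ norm by at most $2rd_\nu\delta/k$. Expanding all exponentials and collecting the terms of total order $n$, we find for every string $P$ of size two

$$
\|V_{\ge\nu}^\dagger PV_{\ge\nu}-P\|_{\ell_1}\le\sum_{n\ge1}\frac{(n+1)!}{n!}(36\delta)^n=O(\delta).
$$

Since $\|H\|_{\ell_1}\le9k^2/2$, we have $\|G\|_{\ell_1}=O(k^2\delta)$. The Dyson series gives $\ln\xi(R)=O(k\delta^2)$. Together with Eq. (S3), one slice contributes at most $M(k\delta)^{2/3}+O(k\delta^2)$ to $\ln\xi(U)$.

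Use $\lceil72Tk^{1/4}\rceil$ equal slices. Then $\delta\le k^{-1/4}/72$, and each slice contributes $O(\sqrt k\ln k)$. This proves the first claim.

A permutation-invariant unitary has the Schur–Weyl form $\bigoplus_jU_j\otimes I$, with $U_j$ acting on the spin-$j$ representation $r_j$. By Schur orthogonality it equals $\int_{SU(2)}f(v)\,v^{\otimes k}dv$, where

$$
f(v)=\sum_j(2j+1)\,\mathrm{Tr}\big[U_jr_j(v)^\dagger\big].
$$

Thus $\xi^2\le\int|f|^2=\sum_j(2j+1)^2\le(k+1)^3$. ∎

### B. Interpolation: Theorem 2(c)

Define a bilinear map with values in a direct sum of Hilbert spaces,

$$
\mathcal B(A,A')=(3/5)^{k/2}\big(\Lambda(APA')\big)_{P\in\mathcal F}.
$$

Then $\|\mathcal B(U,U^\dagger)\|^2=1.8^kw$.

Let $V$ be a product unitary, and expand $AV=\sum_Qc_QQ$. The change of basis $P\mapsto VPV^\dagger$ gives $\|\mathcal B(A,V)\|=\|\mathcal B(AV,I)\|$. On one site, ignoring phases, $\sum_{P\ne I}p_{QP}=2-p_Q$. This is $1$ for $Q=I$ and $5/3$ otherwise. Hence

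$$
\|\mathcal B(A,V)\|^2=\sum_Q(3/5)^{k-|Q|}|c_Q|^2\le\|A\|_2^2. \tag{S4}
$$

Taking adjoints gives the same inequality for $\mathcal B(V,A)$. By the triangle inequality,

$$
\|\mathcal B(A,A')\|\le\min\big\{\|A\|_2\,\xi(A'),\ \xi(A)\,\|A'\|_2\big\}. \tag{S5}
$$

In particular, $1.8^kw\le\xi^2$ for every unitary.

To obtain the dependence on $T$, write $\xi=\xi(U)$ and consider the vector-valued polynomial

$$
\Phi(x,y)=\mathcal B(D_xU,D_yU^\dagger).
$$

Suppose that one variable lies in $[0,1]$ and the other is complex with modulus at most $1+\beta$. Lemma 1 and Eq. (S5) then give

$$
\|\Phi(x,y)\|\le\sqrt2\,\xi\le2\xi^2. \tag{S6}
$$

A stronger bound holds when $x,y\in[0,1-\beta]$. Let $a=a_0+i\vec a\cdot\vec\sigma$ and $v=v_0+i\vec v\cdot\vec\sigma$ belong to $SU(2)$. Both $D_xa$ and $D_yv$ are scalar multiples of unitaries, so the one-site case of Eq. (S4) gives

$$
\|\mathcal B(D_xa,D_yv)\|^2=(a_0^2+x^2|\vec a|^2)(v_0^2+y^2|\vec v|^2)-\tfrac25(a_0v_0-xy\,\vec a\cdot\vec v)^2.
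$$

If $|\vec a|^2\ge1/4$ or $|\vec v|^2\ge1/4$, the first term is at most $1-\beta/4$. Otherwise $|a_0v_0|\ge3/4$ and $|\vec a\cdot\vec v|\le1/4$, so the whole expression is at most $9/10\le1-\beta/4$.

The norm of $\mathcal B$ factorizes on product operators. Expanding both $U$ and $U^\dagger$ in product unitaries, we obtain

$$
\|\Phi(x,y)\|\le\xi^2e^{-\beta k/8}\qquad\text{for }x,y\in[0,1-\beta]. \tag{S7}
$$

Take the disc with center $1-2\beta$ and radius $3\beta$, which lies in $|x|\le1+\beta$. Remove the segment $[1-2\beta,1-\beta]$. Let $\omega>0$ be the harmonic measure of this segment seen from the point $1$. By translation and scaling, $\omega$ is an absolute constant.

The logarithm of the norm of a vector-valued polynomial is subharmonic. The two-constants theorem [16] therefore applies: if the norm is at most $K$ on the disc and at most $K\varepsilon$ on the segment, then it is at most $K\varepsilon^\omega$ at $1$.

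Apply this first in $x$, using Eqs. (S6) and (S7). For every $y\in[0,1-\beta]$ it gives $\|\Phi(1,y)\|\le2\xi^2e^{-\omega\beta k/8}$. Apply it again in $y$, with $x=1$. The result is

$$
1.8^kw=\|\Phi(1,1)\|^2\le4\xi^4e^{-\omega^2\beta k/4}.
$$

Lemma 2 now proves both statements of part (c). ∎

## V. Other Estimators and Adaptive Choices

The bounds on $w$ also limit general learning procedures, by the likelihood argument of Ref. [17]. Allow the Hamiltonian of each shot to depend on earlier outcomes, but not on the string to be queried. For the random readout, draw the last layer afresh after the Hamiltonian has been chosen.

Compare $\rho_0=I/2^k$ with $\rho_P=(I+\epsilon P)/2^k$, where $P\in\mathcal F$ and $0<\epsilon\le1/2$. One shot has likelihood ratio $1+\epsilon a_P$, where $a_P$ is the expectation of $P$ in the measured basis vector. Under $\rho_0$, conditionally on the past,

$$
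\mathbb E\,a_P=0,\qquad3^{-k}\sum_{P\in\mathcal F}\mathbb E\,a_P^2\le1/\mathcal C(t).
$$

Use $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, together with the chain rule. For some $P$, the two distributions of $n$ shots then have relative entropy at most $n\epsilon^2/\mathcal C(t)$. An estimate of $\langle P\rangle$ within $\epsilon/3$, correct with probability $2/3$, distinguishes these distributions. Pinsker's inequality therefore requires $n=\Omega(\mathcal C(t)/\epsilon^2)$, whatever the estimator.
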